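\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\Rc{{\mathcal R}}
\def\Cc{{\mathcal C}}
\def\Mc{{\mathcal M}}
\def\d{\partial}
\def\eps{\varepsilon}
\def\Nb{\overline{N}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The rate of annealing belief propagation: chains of vertex covers, spectra of universal covers and Novikov--Shubin invariants of free groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loopy annealing belief propagation (LABP) computes the fractional matching number of a graph as the activity $z$ tends to infinity, whether or not the optimum is unique. We determine the cost of non-uniqueness. For a fixed finite graph with positive edge weights, the error at the fixed point has exact order $z^{-1/(1+L)}$, where $L\in\{0,\frac12,1,\dots\}$ is the weight of a heaviest Dulmage--Mendelsohn chain. We deduce the order of the density of states of the universal cover near zero: either there is a gap, or the exponent is $4/m$ for an explicit integer $m\geq3$.

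With matrix-valued messages, we then treat every matrix over the complex group ring of a free group. Here we obtain a bound and not an exact exponent. The mass of the singular values in $(0,\lambda]$ is $O(\lambda^{1/h})$, where $h$ is the length of a longest chain of minimum covers, and there is a gap if the minimum cover is unique. It follows that a matrix of rank $\tau$ whose rows have supports of diameter at most $D$ has Novikov--Shubin invariant at least $1/(D\tau)$. This is optimal for all $D,\tau\geq1$ and any number of generators. All implied constants depend on the weighted graph or the matrix.
\end{abstract}

\section{Introduction}

Matching is one of the few problems for which belief propagation (BP) can be analyzed on graphs with cycles. The max-product algorithm finds an optimal matching when the linear programming relaxation has a unique optimum and this optimum is integral \cite{bss,smw}. Lelarge \cite{lel} dispensed with uniqueness by annealing. His algorithm LABP runs sum-product BP for the monomer-dimer model \cite{hl} at activity $z$. It converges on every finite graph, and as $z\to\infty$ it yields the fractional matching number and a minimum fractional vertex cover.

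This leaves the question of how low the temperature has to be. Theorem 1 of \cite{lel} is worded as saying that the optimum is reached for $z>e^{|E|}$. That statement holds only as a limit, as a single edge shows, and the entropy argument given for it bounds the error by $O(1/\ln z)$. Our first main result gives the true order of the error for every graph. It is a power of $z$, and the exponent is determined by the way in which the minimum vertex cover fails to be unique.

The question is also a spectral one. The messages of LABP are Green functions of the universal cover at the imaginary energy $i/\sqrt z$, a link exploited in \cite{bls}. The matching number gives the atom of the density of states at zero, and the annealing error gives the mass near zero. The atoms of periodic operators on trees are well understood \cite{abs,bgm}. The behavior near zero is known for the dense analogue, random matrices with a block variance profile. There the density is bounded for a fully indecomposable profile \cite{aek}, and Kr\"uger and Renfrew \cite{kr} expressed its singularity in general through the longest chain of indecomposable blocks. On a tree the answer also depends on the values of the entries: a block counts for $0$, $\frac12$ or $1$ according to a Perron root. This root was introduced by Vontobel \cite{von} in his study of the Bethe permanent.

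The general form of the spectral question concerns a matrix $B$ over the group ring of a free group. This includes all periodic operators of finite range on universal covers, and the limits of polynomials in independent Haar unitary matrices. The exponent of the singular value distribution of $B$ at zero is its Novikov--Shubin invariant. Lott and L\"uck \cite{ll} conjectured that such invariants are positive and rational. This is false for general groups \cite{gra}. For free groups it was proved by Sauer \cite{sau} through the algebraicity of a generating series; see also \cite{ss}. That argument does not explain which features of $B$ determine the exponent. Explicit bounds are known for $\Z^d$ \cite{luc15}. For polynomials in self-adjoint variables of finite free Fisher information, Banna and Mai \cite{bm} obtained a H\"older exponent which is exponentially small in the degree.

Our second main result is the optimal lower bound for free groups in terms of the rank of $B$ and the diameter of its rows. It is the same as for $\Z$. As for polynomials in one variable, small singular values can accumulate only because $B$ factors. In particular, an irreducible element of the group ring has mass $O(\lambda)$ below $\lambda$, and elements without a common right factor have no common approximate null vector. To our knowledge these statements are new. The main step is a discounted, matrix-valued version of the monotonicity argument by which \cite{lel} extracts a vertex cover from the diverging messages.

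Section \ref{sec:rate} gives the rate of LABP, Section \ref{sec:tree} its spectral form, and Section \ref{sec:free} the results for free groups. Section \ref{sec:conc} lists what remains open. The proofs are in the Appendix.

\section{Results}

We write $f\asymp g$ if $f/g$ stays between two positive constants in the limit considered. Constants may depend on the weighted graph or on the matrix.

\subsection{The rate of annealing}\label{sec:rate}

Let $G=(V,E)$ be a finite simple graph with $E\neq\emptyset$ and with weights $a_e>0$. The setting of \cite{lel} is $a_e=1$. We write $\d v$ for the neighbors of $v$, or for its incident edges. The polytope $FM(G)$ of fractional matchings consists of the $x\in[0,1]^E$ with
\[
p_v:=1-\sum_{e\in\d v}x_e\geq0\qquad(v\in V).
\]
The maximum of $|x|=\sum_ex_e$ over $FM(G)$ is $\nu^*(G)$. Given $z>0$, LABP starts from $m^0=0$ and iterates
\begin{equation}\label{eq:labp}
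m^{t+1}_{u\to v}=\frac{za_{uv}}{1+\sum_{w\in\d u\setminus v}m^t_{w\to u}}.
\end{equation}
The messages converge to limits $Y_{u\to v}$. These define a fractional matching and its error:
\[
x_{uv}(z)=\frac{Y_{u\to v}Y_{v\to u}}{za_{uv}+Y_{u\to v}Y_{v\to u}},\qquad
\Delta_G(z)=\nu^*(G)-|x(z)|.
\]

Suppose first that $G$ is bipartite, with sides $U$ and $W$. We recall its Dulmage--Mendelsohn decomposition \cite{dm,lp}. Let $G_0$ be the subgraph induced by the vertices that belong to some, but not all, minimum vertex covers. It has a perfect matching. The edges lying in some perfect matching of $G_0$ form a subgraph whose connected components are the \emph{blocks}. Every other edge of $G_0$ joins two distinct blocks. For $K\neq K'$, write $K\to K'$ if an edge joins $U\cap K$ to $W\cap K'$. This relation is acyclic, and a \emph{chain} is a sequence $K_1\to\dots\to K_k$.

Given a perfect matching $M=\{u_iw_i\}$ of a block $K$, let $\rho_M$ be the spectral radius of the matrix
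\begin{equation}\label{eq:T}
T_{ij}=\begin{cases}a_{u_iw_j}/a_{u_iw_i}&\text{if $i\neq j$ and $u_iw_j\in E$},\\0&\text{otherwise.}\end{cases}
\end{equation}
Put $\rho(K)=\min_M\rho_M$, and define the weight of $K$ by
\[
\omega(K)=\begin{cases}
0&\text{if }\rho(K)<1,\\
1/2&\text{if $\rho(K)=1$ and $K$ is not a cycle},\\
1&\text{otherwise.}
\end{cases}
\]
Let $L(G)$ be the largest total weight of a chain, with $L(G)=0$ if there is no block. If $G$ is not bipartite, let $L(G)$ be the value for its bipartite double cover $G\times K_2$.

\begin{theorem}\label{th:rate}
With $L=L(G)$, we have $\Delta_G(z)\asymp z^{-1/(1+L)}$ as $z\to\infty$.
\end{theorem}

If all weights equal one, a block has weight $0$ when it is a single edge and weight $1$ otherwise. Indeed, in the second case $T$ is the adjacency matrix of a strongly connected digraph, so $\rho_M\geq1$, with equality only for a cycle.

\begin{example}
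Take unit weights. A forest has error of order $1/z$. The double cover of the triangle is a hexagon, so the triangle has error of order $z^{-1/2}$. Now take $k$ disjoint $4$-cycles, and join a $U$-vertex of each to a $W$-vertex of the next. This graph has $4k$ vertices and error of order $z^{-1/(k+1)}$.
\end{example}

\begin{example}\label{ex:crit}
In $K_{3,3}$, give weight $a$ to the edges of a perfect matching $M$ and weight $1$ to the others, so that $\rho_M=2/a$. Let $\eta=z^{-1/2}$, and let $b/\eta$ be the message on an edge outside $M$. Then (\ref{eq:labp}) reduces to
\[
b(\eta+b)+\frac{ab}{\eta+2b}=1.
\]
For $a<2$, $a=2$ and $a>2$ we find that $b$ has order $1$, $\eta^{1/3}$ and $\eta$. The error has order $z^{-1/2}$, $z^{-2/3}$ and $z^{-1}$ respectively.
\end{example}

\subsection{Universal covers}\label{sec:tree}

Consider the adjacency operator of the universal cover of $G$, with entry $\sqrt{a_e}$ on each lift of $e$. Let $\mu_v$ be its spectral measure at a lift of $v$, and put
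\[
N_G(\lambda)=\sum_{v\in V}\mu_v\big((0,\lambda]\big).
\]

\begin{theorem}\label{th:tree}
If $L=L(G)=0$, then $N_G(\lambda)=0$ for all small $\lambda>0$. Otherwise $N_G(\lambda)\asymp\lambda^{2/(1+L)}$ as $\lambda\to0$.
\end{theorem}

The exponents that occur are thus exactly $4/m$ for $m=3,4,5,\dots$. The value $4/m$ is obtained from a chain of $m-2$ copies of Example \ref{ex:crit} with $a=2$.

\subsection{Matrices over a free group}\label{sec:free}

Let $\F$ be the free group on $s_1,\dots,s_d$, $d\geq1$, with word length $|g|$. Its group ring $\Rc=\C[\F]$ acts on $\ell^2(\F)$ by left convolution. An $m\times n$ matrix $B$ over $\Rc$ is then an operator from $\ell^2(\F)^n$ to $\ell^2(\F)^m$. The von Neumann trace $\tr$ is the trace of the diagonal block at the identity of $\F$, and the dimension of a closed subspace invariant under right translations is the trace of its projection. We put
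\[
N_B(\lambda)=\tr\mathbf 1_{(0,\lambda^2]}(B^*B),\qquad
\alpha(B)=\liminf_{\lambda\to0}\frac{\ln N_B(\lambda)}{\ln\lambda}.
\]
The number $\alpha(B)$ is the Novikov--Shubin invariant. It is infinite if $N_B$ vanishes near zero.

A \emph{cover} of $B$ is a finitely generated left submodule of $\Rc^n$ that contains the rows of $B$. Every such module is free \cite{cohn}; a proof is included in Lemma \ref{lem:basis}. A cover of rank $k$ gives a factorization of $B$ through $\Rc^k$, just as a vertex cover of size $k$ gives a factorization of a biadjacency matrix through $\C^k$. Let $\tau(B)\leq\min(m,n)$ be the least rank of a cover, known as the inner rank of $B$. Let $h(B)$ be the largest $h$ for which there is a chain $\Cc_0\subsetneq\dots\subsetneq\Cc_h$ of covers of rank $\tau(B)$.

\begin{theorem}\label{th:free}
For every matrix $B$ over $\Rc$ with $n$ columns, $\dim\ker B=n-\tau(B)$, and $h(B)$ is finite.
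\begin{itemize}
\item[(i)] If $h(B)=0$, in particular if the minimum cover is unique, then $N_B(\lambda)=0$ for all small $\lambda>0$.
\item[(ii)] If $h(B)\geq1$, then $N_B(\lambda)=O(\lambda^{1/h(B)})$ as $\lambda\to0$.
\end{itemize}
\end{theorem}

The formula for the kernel is known. It follows from the work of Linnell \cite{lin}, and Friedman \cite{fri} proved a related formula for sheaves on graphs. The new statements are (i) and (ii).

The support of a row of $B$ is the union of the supports of its entries. We measure its diameter with the distance $|g^{-1}g'|$.

\begin{theorem}\label{th:deg}
If every row of $B$ has support of diameter at most $D$, then $h(B)\leq D\tau(B)$, and therefore
\[
\alpha(B)\geq\frac1{D\,\tau(B)}.
\]
For all integers $D,\tau,d\geq1$, some matrix of rank $\tau$ attains this bound.
\end{theorem}

The units of $\Rc$ are the nonzero multiples of group elements. For a single column, the two theorems give the following.

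\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] If $p_1,\dots,p_m\in\Rc$ are not all zero and their only common right divisors are units, then $\sum_ip_i^*p_i$ is invertible on $\ell^2(\F)$.
\item[(ii)] If $p\in\Rc$ is irreducible, then $N_p(\lambda)=O(\lambda)$.
\item[(iii)] Let $p\in\Rc$ be self-adjoint, nonconstant and supported on words of length at most $k$. For each real $t$, its spectral measure gives mass $O(\lambda^{1/(2k)})$ to $[t-\lambda,t+\lambda]$, with a constant depending on $p$ and $t$.
\end{itemize}
\end{corollary}

\begin{example}
For $p_1=1-s_1$ and $p_2=1-s_2$, statement (i) is the non-amenability of the free group. The element $1-s_1$ shows that (ii) is sharp. The element $(2-s_1-s_1^{-1})^k$ with $t=0$ shows that (iii) is sharp.
\end{example}

\section{Conclusion}\label{sec:conc}

Annealing removes the need for a unique optimum, and its rate is governed by chains of minimum covers. For weighted graphs we found the exact exponent. For general matrices over a free group we found the optimal bound in terms of rank and diameter, but we have no formula for $\alpha(B)$, and we do not know which rational numbers occur. Our constants come from compactness arguments and are not uniform in the coefficients. All our rates concern the fixed point as a function of $z$; we have not studied the number of iterations needed to reach it.

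\section{Appendix: Proofs}

\subsection{Messages and spectral measures}

Let $H$ be a bounded self-adjoint block matrix indexed by a locally finite tree, with $H_{xy}=0$ unless $x$ and $y$ are adjacent. For $\eta>0$, let $\Gamma_x$ be the diagonal block of $\eta(\eta^2+H^2)^{-1}$ at $x$. Let $\Gamma_{x\to y}$ be the same block after the edge $xy$ is deleted. A tree is bipartite, so the diagonal block of $(H-i\eta)^{-1}$ is $i\Gamma_x$. The Schur complement formula then gives
\begin{equation}\label{eq:schur}
\Gamma_x^{-1}=\eta+\sum_{y\in\d x}H_{xy}\Gamma_{y\to x}H_{yx},\qquad
\Gamma_{x\to y}^{-1}=\eta+\sum_{y'\in\d x\setminus y}H_{xy'}\Gamma_{y'\to x}H_{y'x}.
\end{equation}
In particular $\Gamma_{y\to x}\succeq\Gamma_y$ in the order of Hermitian matrices. Hence, for adjacent $x$ and $y$,
\begin{equation}\label{eq:edge}
\Gamma_x^{-1}\succeq H_{xy}\Gamma_yH_{yx}.
\end{equation}

Apply (\ref{eq:schur}) to the universal cover of $G$ with $\eta=z^{-1/2}$. The recursion for $a_{uv}\Gamma_{u\to v}/\eta$ is (\ref{eq:labp}), and $m^t_{u\to v}$ is this quantity for the tree cut at depth $t-1$ below $u$. The truncated operators converge strongly. So LABP converges, and $Y_{u\to v}=a_{uv}\Gamma_{u\to v}/\eta$. For $x=x(z)$, the fixed point equation gives
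\begin{equation}\label{eq:fix}
p_v=\frac1{1+\sum_{u\in\d v}Y_{u\to v}}=\int\frac{d\mu_v(\lambda)}{1+z\lambda^2},\qquad
x_{uv}(1-x_{uv})=za_{uv}p_up_v.
\end{equation}

With the weights included, the Bethe entropy is
\[
S(x)=\sum_{e\in E}\psi_e(x_e)-\sum_{v\in V}p_v\ln p_v,\qquad
\psi_e(t)=t\ln\frac{a_e}t+(1-t)\ln(1-t).
\]
It is concave on $FM(G)$ by \cite[Proposition 4]{lel}, which rests on \cite{von}; the weights only add a linear term. The second identity in (\ref{eq:fix}) says that $x(z)$ is a stationary point of $|x|\ln z+S(x)$. Thus
\begin{equation}\label{eq:var}
x(z)\text{ maximizes }|x|\ln z+S(x)\text{ over }FM(G).
\end{equation}
Since $S$ is bounded, $\Delta_G(z)\to0$. Summing the first identity in (\ref{eq:fix}) over $v$, and using the symmetry of $\mu_v$, we obtain
\begin{equation}\label{eq:stieltjes}
\Delta_G(z)=\int_{(0,\infty)}\frac{dN_G(\lambda)}{1+z\lambda^2}.
\end{equation}

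We also need some standard facts on bounded operators between the spaces $\ell^2(\F)^n$ that commute with right translations \cite[Sections 1.1 and 2.1]{luc}. Put $\Nb_T(\lambda)=\dim\ker T+N_T(\lambda)$. This is the largest dimension of a closed invariant subspace on which $\|Tf\|\leq\lambda\|f\|$. Write $T\approx T'$ if $N_T(\lambda/C)\leq N_{T'}(\lambda)\leq N_T(C\lambda)$ for some $C$ and all small $\lambda$.
\begin{itemize}
\item[(F1)] $\Nb_{TT'}(\lambda\lambda')\leq\Nb_T(\lambda)+\Nb_{T'}(\lambda')$.
\item[(F2)] If $P$ is bounded below and $Q$ is onto, then $PTQ\approx T$ and $\dim\ker PTQ=\dim\ker T+\dim\ker Q$.
\item[(F3)] $N_T=N_{T^*}$, and $\dim\ker T-\dim\ker T^*=n-m$ if $T$ is $m\times n$.
\end{itemize}
Finally, Haagerup's inequality \cite[Lemma 1.5]{haa} bounds the norm of a convolution operator:
\begin{equation}\label{eq:haa}
\Big\|\sum_gc_g\,g\Big\|\leq2\Big(\sum_g|c_g|^2(1+|g|)^4\Big)^{1/2}.
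\end{equation}

\subsection{Zero temperature limit with matrix messages}

Put $s_0=1$. A \emph{pencil} is a matrix $A=\sum_{i=0}^dA_is_i$ with $A_i\in\C^{m\times n}$. Its adjoint is a pencil in the free generators $s_i^{-1}$. For a subspace $X\subset\C^n$, let $\d X=\sum_iA_iX$. We call $A$ \emph{expanding} if it satisfies the strict Hall condition
\[
\dim\d X>\dim X\qquad\text{for all }X\neq0.
\]

A pencil lives on a tree. Take a column vertex and a row vertex for each $g\in\F$, and join column $g$ to row $s_ig$ by an edge of color $i$. Contracting the edges of color $0$ gives a Cayley tree of $\F$. The value $(Af)(g)=\sum_iA_if(s_i^{-1}g)$ is a sum over the neighbors of row $g$.

\begin{proposition}\label{prop:gap}
An expanding pencil is bounded below on $\ell^2(\F)^n$.
\end{proposition}

We write $H[f]=\langle f,Hf\rangle$, and we use the following form of monotone convergence.

\begin{lemma}\label{lem:mono}
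Let $H(z)\succeq I$ be a non-decreasing family of Hermitian matrices. Let $Z$ be the subspace of vectors $f$ with $\sup_zH(z)[f]<\infty$, and let $\bar H$ be the limit of the compressions of $H(z)$ to $Z$. Then $H(z)^{-1}\to\bar H^{-1}\oplus0$ on $Z\oplus Z^\perp$.
\end{lemma}

\begin{proof}
We have $H(z)^{-1}[y]=\max_f\big(2\,\mathrm{Re}\langle y,f\rangle-H(z)[f]\big)$. Restricting to $f\in Z$ shows that this is at least $(\bar H^{-1}\oplus0)[y]$. Conversely, the maximizers $f_z=H(z)^{-1}y$ converge to some $f$. For $z\geq z_0$ we have $H(z_0)[f_z]\leq H(z)[f_z]\leq|y|^2$, so $f\in Z$. The limit of the maximum is at most $2\,\mathrm{Re}\langle y,f\rangle-H(z_0)[f]$, and we let $z_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Fix a discount factor $\theta\in(0,1)$ with $(1-\theta)dn<1$. The messages are positive semidefinite $n\times n$ matrices $M_0,\dots,M_d$. Put $J=I+\sum_iM_i$ and $J_i=J-M_i$. The update rule is
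\begin{equation}\label{eq:matrixbp}
M_i'[f_i]=\theta\min_{(f_j)_{j\neq i}}\Big\{z\Big|\sum_{j=0}^dA_jf_j\Big|^2+\sum_{j\neq i}J_j[f_j]\Big\}.
\end{equation}
For $\theta=1$ and scalar entries, this would be two steps of (\ref{eq:labp}). The rule is continuous and non-decreasing in $M$ and in $z$, and $M_i'\preceq zA_i^*A_i$. Hence the iterates starting from $0$ increase to a fixed point $M(z)$, which is non-decreasing in $z$.

\emph{Step 1: the messages diverge in every direction.} Let $X$ be the subspace on which $J(z)$ stays bounded. Let $\bar J$ and $\bar J_i$ be the limits of the compressions of $J(z)$ and $J_i(z)$ to $X$. On $(\C^n)^{d+1}$ consider the form
\[
H(z)[f]=\sum_iJ_i(z)[f_i]+z\Big|\sum_iA_if_i\Big|^2.
\]
By (\ref{eq:matrixbp}), the $i$-th diagonal block of $H(z)^{-1}$ is $(J_i+M_i/\theta)^{-1}$. This lies between $\theta J^{-1}$ and $J^{-1}$. Let $\Sigma=\lim_zH(z)^{-1}$. By Lemma \ref{lem:mono},
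\[
\theta(\bar J^{-1}\oplus0)\preceq\Sigma_{ii}\preceq\bar J^{-1}\oplus0.
\]
The range $Z$ of $\Sigma$ is therefore contained in $X^{d+1}$. By the same lemma, $Z$ is the subspace on which $H(z)$ stays bounded. It follows that
\[
Z=\Big\{f\in X^{d+1}:\sum_iA_if_i=0\Big\},\qquad\dim Z=(d+1)\dim X-\dim\d X.
\]
On $Z$, the matrix $\Sigma$ is the inverse of the compression of $\bigoplus_i\bar J_i$. Since $\sum_iJ_i=dJ+I$, we get
\[
\dim Z=\sum_i\tr(\bar J_i\Sigma_{ii})\geq\theta\sum_i\tr(\bar J_i\bar J^{-1})\geq\theta d\dim X.
\]
Hence $\dim\d X\leq\dim X+(1-\theta)dn<\dim X+1$. As $A$ is expanding, $X=0$, and so $J(z)^{-1}\to0$.

\emph{Step 2: an approximate left inverse.} Given $\kappa>0$, choose $z$ with $J(z)\succeq\kappa I$. Let $f:\F\to\C^n$ have finite support. For each row vertex $g$ and each color $i$, (\ref{eq:matrixbp}) gives
\[
M_i[f(s_i^{-1}g)]\leq\theta z|(Af)(g)|^2+\theta\sum_{j\neq i}\Big(|f(s_j^{-1}g)|^2+\sum_{k\neq j}M_k[f(s_j^{-1}g)]\Big).
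\]
Start from $J[f(1)]=|f(1)|^2+\sum_iM_i[f(1)]$ and apply this inequality repeatedly, moving away from column $1$ in the tree. Each vertex is met once, and the process stops because $f$ has finite support. A vertex at distance $r$ receives a factor at most $\theta^{r/2}$, and its group element has length at most $r$. Therefore
\[
\kappa|f(1)|^2\leq\sum_g\theta^{|g|/2}\big(|f(g)|^2+z|(Af)(g)|^2\big).
\]
Each coordinate of $f(1)$ is thus a linear functional of $(f,Af)$, of norm at most $\kappa^{-1/2}$ for the Hilbert norm on the right. By the Riesz representation theorem, there are matrices $P_g$ and $Q_g$ such that
\[
f(1)=\sum_gP_gf(g)+\sum_gQ_g(Af)(g),\qquad
\sum_g\theta^{-|g|/2}\Big(\|P_g\|_{HS}^2+\frac{\|Q_g\|_{HS}^2}z\Big)\leq\frac n\kappa.
\]
Applying this identity to the right translates of $f$ gives $f=Pf+QAf$, where $P=\sum_gP_gg^{-1}$ and $Q=\sum_gQ_gg^{-1}$. By (\ref{eq:haa}), $Q$ is bounded and $\|P\|\leq C\kappa^{-1/2}$, with $C$ depending only on $\theta$ and $n$. For large $\kappa$ we have $\|P\|\leq1/2$, and then $\|f\|\leq2\|Q\|\,\|Af\|$.
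\end{proof}

\subsection{Indecomposable pencils}

An $n\times n$ pencil with $n\geq1$ is \emph{indecomposable} if $\d\C^n=\C^n$ and $\dim\d X>\dim X$ for $0\neq X\neq\C^n$.

For a subspace $Z$ of the target of a pencil, put $\d^*Z=\sum_iA_i^*Z$. We will use twice the observation that
\begin{equation}\label{eq:dual}
X=(\d^*Z)^\perp\quad\text{satisfies}\quad\d X\subset Z^\perp.
\end{equation}
It shows that the adjoint of an indecomposable pencil is indecomposable. Indeed, if $Z\neq0$ then $X\neq\C^n$. So either $X=0$ and $\d^*Z=\C^n$, or $n-\dim Z\geq\dim\d X>\dim X=n-\dim\d^*Z$.

\begin{proposition}\label{prop:lin}
If $A$ is indecomposable, then $\Nb_A(\lambda)=O(\lambda)$. In particular, $A$ is injective and has dense range.
\end{proposition}

\begin{proof}
Let $\xi\in\C^n$ be a unit vector. Add to $A$ the row $\xi^*s_{d+1}$, where $s_{d+1}$ is a new free generator. The resulting pencil is expanding: proper subspaces already expand, and the image of $\C^n$ is now $\C^{n+1}$. Apply Proposition \ref{prop:gap} and restrict to functions supported on $\F$. This gives
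\begin{equation}\label{eq:pin}
A^*A+\xi\xi^*\succeq cI
\end{equation}
for some $c>0$. The left side is norm continuous in $\xi$, so one constant $c$ works for all unit vectors. We choose it to work for $A^*$ too.

Let $0<\eta\leq1$. Let $\Gamma$ and $\Gamma'$ be the diagonal blocks of $\eta(\eta^2+A^*A)^{-1}$ and $\eta(\eta^2+AA^*)^{-1}$. By (F3) they have the same trace $t$. Multiply (\ref{eq:pin}) by $\eta(\eta^2+A^*A)^{-1}$ and take the trace. We obtain $n\eta+\Gamma[\xi]\geq ct$. The same argument applies to $A^*$, so
\[
\Gamma\succeq(ct-n\eta)I,\qquad\Gamma'\succeq(ct-n\eta)I.
\]
On the other hand, (\ref{eq:edge}) applied to the tree of the pencil gives $\Gamma^{-1}\succeq A_i^*\Gamma'A_i$. Taking $i$ with $A_i\neq0$, we conclude that $ct-n\eta\leq1/\|A_i\|$. Thus $t$ is bounded uniformly in $\eta$, and
\[
\Nb_A(\eta)\leq2\tr\big(\eta^2(\eta^2+A^*A)^{-1}\big)=2\eta t=O(\eta).\qedhere
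\]
\end{proof}

\subsection{Chains of minimum covers}

We view the Cayley graph of $\F$ as a metric tree with $\mathrm{dist}(g,g')=|g^{-1}g'|$. The group acts freely on its points by left translation. The support of a nonzero $b\in\Rc^n$ lies in a unique smallest ball, with center $c(b)$ and radius $r(b)$. The integer $2r(b)$ is the diameter of the support. The largest distance from a point $o$ to the support is $\mathrm{dist}(o,c(b))+r(b)$.

Let $\Cc\subset\Rc^n$ be a finitely generated left submodule. Choose $b_1,b_2,\dots$ greedily: $b_j$ has least radius in $\Cc\setminus(\Rc b_1+\dots+\Rc b_{j-1})$. Put $r_j=r(b_j)$ and $c_j=c(b_j)$. By translating $b_j$, we take $c_j$ in a fixed finite system of representatives for the orbits of vertices and edge midpoints. The radii are non-decreasing, and they are bounded by the largest radius in a generating set. The $b_j$ are thus linearly independent vectors supported in one finite ball, so the process stops.

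The next lemma is a version of the geometric Euclidean algorithm of Hog-Angeloni \cite{hog}; see also \cite{ad}.

\begin{lemma}\label{lem:basis}
Let $v=\sum_{g,j}\gamma_{g,j}\,gb_j$ be a finite sum with complex coefficients, not all zero. Then $v\neq0$, and
\begin{equation}\label{eq:radius}
r(v)=\max\big\{\mathrm{dist}(c(v),gc_j)+r_j:\gamma_{g,j}\neq0\big\}.
\end{equation}
In particular, $\Cc$ is free with basis $(b_j)$.
\end{lemma}

\begin{proof}
Fix a point $o$. Let $t$ be the maximum of $\mathrm{dist}(o,gc_j)+r_j$ over the terms of the sum, and call a term extremal if it attains $t$. It suffices to show that $v$ is nonzero at some vertex at distance $t$ from $o$, since we may then take $o=c(v)$. Suppose that this fails.

Choose an extremal term with the largest index $j$, and let $c$ be its center. Let $v'$ be the sum of the extremal terms whose center $c'$ satisfies $c\in[o,c']$. Such a term, of index $i$, has $\mathrm{dist}(c,c')=r_j-r_i$. Hence $v'$ is supported in the ball of radius $r_j$ about $c$. As the action is free, $v'$ contains exactly one translate of $b_j$, so $v'\notin\Rc b_1+\dots+\Rc b_{j-1}$. The greedy choice gives $r(v')\geq r_j$, and therefore $r(v')=r_j$ and $c(v')=c$.

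It follows that $v'(y)\neq0$ at some vertex $y$ with $\mathrm{dist}(o,y)=t$. Necessarily $c\in[o,y]$ and $\mathrm{dist}(c,y)=r_j$. Any term of $v$ that is nonzero at $y$ is extremal, and its center lies on $[o,y]$ at distance $r_i\leq r_j$ from $y$. It is thus a term of $v'$. So $v(y)=v'(y)\neq0$, a contradiction.
\end{proof}

Applying the augmentation map $\Rc\to\C$ shows that the rank of a free module is well defined, and that it is at most the size of any generating set.

\begin{lemma}\label{lem:height}
If the rows of $B$ have diameter at most $D$, then $h(B)\leq D\tau(B)$.
\end{lemma}

\begin{proof}
Let $\tau=\tau(B)$. Fix a greedy basis for each minimum cover $\Cc$, and put $\sigma(\Cc)=\sum_{j\leq\tau}2r_j$. By (\ref{eq:radius}), the $b_j$ with $2r_j\leq D$ already generate a cover. By minimality, these are all the $b_j$. So $\sigma(\Cc)$ is an integer in $[0,D\tau]$, and it suffices to show that $\sigma(\Cc')>\sigma(\Cc)$ for minimum covers $\Cc'\subsetneq\Cc$.

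Suppose that $r'_j<r_j$ for some $j$. By (\ref{eq:radius}), $b'_1,\dots,b'_j$ lie in $\Rc b_1+\dots+\Rc b_{j-1}$. Then $b_1,\dots,b_{j-1},b'_{j+1},\dots,b'_\tau$ generate a cover of rank less than $\tau$, which is impossible. Hence $r'_j\geq r_j$ for all $j$.

Suppose now that $r'_j=r_j$ for all $j$. We show by induction on $r$ that the elements of radius at most $r$ in the two bases generate the same module. Let $\Cc_{<r}$ be the common module generated by the elements of radius less than $r$. By (\ref{eq:radius}), if $r'_j=r_i=r$ and $gb_i$ occurs in $b'_j$, then $gc_i=c'_j$. Our choice of representatives forces $g=1$. Modulo $\Cc_{<r}$, the $b'_j$ of radius $r$ are therefore complex linear combinations of the $b_i$ of radius $r$. The two families have the same size, and the first is independent modulo $\Cc_{<r}$. The matrix of coefficients is thus invertible, which completes the induction. We get $\Cc'=\Cc$, a contradiction.
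\end{proof}

\subsection{Proofs of the results of Section \ref{sec:free}}

\begin{proof}[Proof of Theorem \ref{th:free}]
By Lemma \ref{lem:height}, $h(B)$ is finite.

\emph{Reduction to a pencil.} We use Higman's linearization \cite{cohn}. Invertible row and column operations over $\Rc$ transform $(p+qs_i)\oplus1$ and $(p+qs_i^{-1})\oplus1$ into
\[
\begin{pmatrix}p&q\\-s_i&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}p&q\\-1&s_i\end{pmatrix}.
\]
Applying these moves to the monomials in the entries of $B$, we obtain a pencil $A=P(B\oplus I)Q$ with $P$ and $Q$ invertible over $\Rc$. By (F2), $A\approx B$ and their kernels have the same dimension. Let $\Mc(B)$ be the quotient of $\Rc^n$ by the module generated by the rows of $B$. Then also $\Mc(A)\cong\Mc(B)$.

\emph{Triangular form.} Let $\beta$ be the maximum of $\dim X-\dim\d X$. Choose a maximal chain $X_0\subsetneq\dots\subsetneq X_k$ of subspaces attaining $\beta$, and put $Y_j=\d X_j$. In adapted bases, $A$ is block upper triangular. Its diagonal blocks are the induced pencils
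\[
A^-:X_0\to Y_0,\qquad A^j:X_j/X_{j-1}\to Y_j/Y_{j-1}\quad(1\leq j\leq k),
\]
and the pencil $A^+$ induced on the quotients by $X_k$ and $Y_k$.

By maximality of the chain, each $A^j$ is indecomposable and $A^+$ is expanding. The adjoint of $A^-$ is also expanding. To see this, apply (\ref{eq:dual}) to $A^-$ and $0\neq Z\subset Y_0$. The resulting $X$ is a proper subspace of $X_0$, so
\[
\beta>\dim X-\dim\d X\geq\beta-\dim\d^*Z+\dim Z.
\]
By Proposition \ref{prop:gap}, $A^+$ is bounded below and $A^-$ is onto. By (F3), $\dim\ker A^-=\beta$.

Next we use the identity
\begin{equation}\label{eq:tri}
\begin{pmatrix}T_1&T_3\\0&T_2\end{pmatrix}=
\begin{pmatrix}I&0\\0&T_2\end{pmatrix}
\begin{pmatrix}I&T_3\\0&I\end{pmatrix}
\begin{pmatrix}T_1&0\\0&I\end{pmatrix}.
\end{equation}
Repeated application gives $A=(I\oplus A^+)A'(A^-\oplus I)$, where $A'$ is a product of invertible matrices and of the $k$ matrices $I\oplus A^j\oplus I$. By (F2) and Proposition \ref{prop:lin}, we have $B\approx A'$ and $\dim\ker B=\beta$.

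Let $k'$ be the number of $A^j$ that are not invertible as operators. If $k'=0$, then $N_B$ vanishes near zero. Otherwise (F1) and Proposition \ref{prop:lin} give $N_B(\lambda)=O(\lambda^{1/k'})$. It remains to prove that $\tau(B)=n-\beta$ and $k'\leq h(B)$.

\emph{From blocks to covers.} Let $A^{\leq j}$ be the restriction of $A$ from $X_j$ to $Y_j$. Setting the generators outside $X_j$ to zero defines surjections
\[
\Rc^n\to\Mc(B)\cong\Mc(A)\to\Mc(A^{\leq k})\to\dots\to\Mc(A^{\leq0}).
\]
Let $\Cc_j$ be the kernel of $\Rc^n\to\Mc(A^{\leq j})$, so that $\Cc_k\subset\dots\subset\Cc_0$. By Schanuel's lemma, $\Cc_j\oplus\Rc^{\dim X_j}$ is isomorphic to the direct sum of $\Rc^n$ and the row module of $A^{\leq j}$. Hence $\Cc_j$ is finitely generated, and it is a cover of rank at most $n+\dim Y_j-\dim X_j=n-\beta$. Conversely, $B$ factors through $\Rc^{\tau(B)}$, so $\beta=\dim\ker B\geq n-\tau(B)$. Thus $\tau(B)=n-\beta$, and all the $\Cc_j$ are minimum covers.

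Suppose that $\Cc_j=\Cc_{j-1}$. Then the generators of the $j$-th block vanish in $\Mc(A^{\leq j})$. This means that there are matrices $P_1,P_2$ over $\Rc$ with
\[
\begin{pmatrix}P_1&P_2\end{pmatrix}\begin{pmatrix}A^{\leq j-1}&*\\0&A^j\end{pmatrix}=\begin{pmatrix}0&I\end{pmatrix}.
\]
By (\ref{eq:tri}), $A^{\leq j-1}$ is a product of operators with dense range, so $P_1=0$. Then $P_2A^j=I$, and $A^j$ is invertible by (F3). Every non-invertible $A^j$ therefore gives a strict inclusion $\Cc_j\subsetneq\Cc_{j-1}$, and $k'\leq h(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:deg}]
The bound follows from Lemma \ref{lem:height} and Theorem \ref{th:free}. For equality, take the $\tau\times\tau$ matrix with $(1-s_1)^D$ on the diagonal, $1$ just above it, and $0$ elsewhere. Invertible row and column operations reduce it to $I\oplus(1-s_1)^{D\tau}$. The spectral measure of $s_1$ is uniform on the unit circle, so the kernel is zero and $N_B(\lambda)\asymp\lambda^{1/(D\tau)}$.
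\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A nonzero column has $\tau=1$, hence no kernel. Its minimum covers are the ideals $\Rc q$, where $q$ is a common right divisor of its entries. In (i) the only one is $\Rc$, so the column is bounded below. In (ii) there are two, $\Rc p$ and $\Rc$, so $h=1$. For (iii), apply Theorems \ref{th:free} and \ref{th:deg} to $p-t$, whose support has diameter at most $2k$.
\end{proof}

\subsection{The Bethe entropy of a block}

Let $K$ be a block. For $x\in FM(K)$, put $\phi(x)=\sum_{e\in E(K)}\psi_e(x_e)$. Let $\eps=|U\cap K|-|x|$ be the total slack on either side of $K$. Let $\phi_K^*$ be the maximum of $\phi$ over the face $\eps=0$.

\begin{lemma}\label{lem:block}
There is a constant $C$ with the following properties.
\begin{itemize}
\item[(i)] For all $x\in FM(K)$, we have $\phi(x)\leq\phi_K^*+(1-\omega(K))\,\eps\ln\eps+C\eps$.
\item[(ii)] Let $u\in U\cap K$ and $w\in W\cap K$. For all small $\eps>0$, there is $x\in FM(K)$ with slack $\eps$ at $u$ and at $w$, and no other slack, such that $\phi(x)\geq\phi_K^*+(1-\omega(K))\,\eps\ln\eps-C\eps$.
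\end{itemize}
\end{lemma}

\begin{proof}
If $K$ is a single edge, then $\phi=\psi_e(1-\eps)=\ln a_e+\eps\ln\eps+O(\eps)$. We exclude this case from now on.

\emph{Expansion around a perfect matching.} For $\eps=0$, the first order of this expansion is in \cite{von}. Let $M=\{u_iw_i\}$ be a perfect matching of $K$. The matrix $T$ of (\ref{eq:T}) is irreducible, because $K$ is a block. Let $\xi$ be a positive vector with $T\xi=\rho_M\xi$. Then $P_{ij}=T_{ij}\xi_j/(\rho_M\xi_i)$ is a stochastic matrix, with a positive stationary distribution $\pi$.

Write $x_{ij}$ for the value of $x$ on $u_iw_j$, $i\neq j$. Let $p_i$ and $q_i$ be the slacks at $u_i$ and $w_i$, and put $y_i=\sum_jx_{ij}$. The edge $u_iw_i$ has value $1-r_i$, where
\[
r_i=p_i+y_i=q_i+\sum_jx_{ji}.
\]
Let $k(t)=t+(1-t)\ln(1-t)=\sum_{m\geq2}t^m/(m(m-1))$, and define
\[
R=\sum_ir_i,\qquad Q=\sum_ik(r_i)-\sum_{i,j}k(x_{ij}),\qquad\KL=\sum_{i,j}x_{ij}\ln\frac{x_{ij}}{y_iP_{ij}}.
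\]
Direct substitution gives
\[
\phi(x)-\phi(M)=\sum_{i,j}x_{ij}\ln\frac{T_{ij}r_i}{x_{ij}}+\sum_ip_i\big(1+\ln r_i-\ln a_{u_iw_i}\big)-Q.
\]
We have $\sum x_{ij}=R-\eps$ and $\sum x_{ij}\ln(\xi_i/\xi_j)=\sum(q_i-p_i)\ln\xi_i=O(\eps)$. Also $0\leq y_i\ln(r_i/y_i)\leq p_i$. Hence, uniformly on $FM(K)$,
\begin{equation}\label{eq:exp}
\phi(x)-\phi(M)=R\ln\rho_M-\KL-Q+\sum_ip_i\ln r_i+O(\eps).
\end{equation}
The series for $k$, Pinsker's inequality and the bound $\ln t\leq t-1$ give
\begin{equation}\label{eq:bounds}
\begin{gathered}
\sum_i\sum_{j<j'}x_{ij}x_{ij'}\leq Q\leq R^2,\\
\frac12\sum_{i,j}(x_{ij}-y_iP_{ij})^2\leq\KL\leq\sum_{i,j}\frac{(x_{ij}-y_iP_{ij})^2}{y_iP_{ij}}.
\end{gathered}
\end{equation}

\emph{Upper bound when $\rho(K)\leq1$.} Choose $M$ with $\rho_M=\rho(K)$. Taking $\eps=0$ in (\ref{eq:exp}) shows that $\phi_K^*=\phi(M)$. In general $\sum_ip_i\ln r_i\leq\eps\ln R\leq C\eps$. This proves (i) for a cycle with $\rho(K)=1$. If $\rho_M<1$, maximizing over $R$ gives $R\ln\rho_M+\eps\ln R\leq\eps\ln\eps+C\eps$, which is (i).

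Now let $\rho_M=1$, with $K$ not a cycle. Then some row of $P$ has two positive entries. On the cone of nonnegative $(x_{ij},p_i,q_i)$ satisfying $p_i+y_i=q_i+\sum_jx_{ji}$, consider
\[
\frac12\sum_{i,j}(x_{ij}-y_iP_{ij})^2+\sum_i\sum_{j<j'}x_{ij}x_{ij'}+\eps^2.
\]
If the first and last terms vanish, then $y$ is stationary for $P$, so $x_{ij}=R\pi_iP_{ij}$. The middle term then vanishes only if $R=0$. By homogeneity and compactness, the expression is at least $cR^2$ for some $c>0$. Thus $\KL+Q\geq cR^2-C\eps$. Since $-cR^2+\eps\ln R\leq\frac12\eps\ln\eps+C\eps$, we again obtain (i).

\emph{Lower bound when $\omega(K)<1$.} Keep the same $M$, and let $u=u_a$ and $w=w_b$. Choose a directed path from $b$ to $a$ in the graph of $T$, empty if $a=b$. Put $p_a=q_b=\eps$, all other slacks zero, and
\[
x_{ij}=t\pi_iP_{ij}+\eps\,\mathbf 1(ij\text{ is on the path}),\qquad t=\eps^{1-\omega(K)}\geq\eps.
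\]
For small $\eps$ this defines a point of $FM(K)$, and every $r_i$ and $y_i$ has order $t$. By (\ref{eq:bounds}), $\KL=O(\eps^2/t)=O(\eps)$ and $Q=O(t^2)=O(\eps)$. Moreover $R\ln\rho_M=O(\eps)$, since either $t=\eps$ or $\rho_M=1$. So (\ref{eq:exp}) equals $\eps\ln t+O(\eps)$, which is (ii).

\emph{Interior maximizers when $\omega(K)=1$.} If $K$ is a cycle with $\rho(K)=1$, its two perfect matchings have the same product of weights. Then $\phi$ is constant on the segment between them, and the midpoint is a maximizer lying in $(0,1)^{E(K)}$.

If $\rho(K)>1$, we claim that every maximizer $x$ on the face $\eps=0$ lies in $(0,1)^{E(K)}$. Let $x'$ be the average of all perfect matchings of $K$; its coordinates are positive. As $t\to0$,
\[
\phi(x+t(x'-x))-\phi(x)=\Big(\sum_{e:\,x_e=0}x'_e-\sum_{e:\,x_e=1}(1-x'_e)\Big)\,t\ln\frac1t+O(t).
\]
Let $V_1$ be the set of endpoints of the edges with $x_e=1$. The second sum equals $\frac12\sum_{e:\,x_e=0}|e\cap V_1|\,x'_e$. As $x$ is a maximizer, every edge with $x_e=0$ must have both ends in $V_1$. In particular, no edge leaves $V_1$. Since $K$ is connected, either $V_1$ is empty and the claim holds, or $x$ is a perfect matching $M$. In the second case, (\ref{eq:exp}) with $\eps=0$ and $x_{ij}=t\pi_iP_{ij}$ gives an increase of $t\ln\rho_M-O(t^2)>0$, which is impossible.

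\emph{Both bounds when $\omega(K)=1$.} Since $K$ is connected and bipartite, any change of the slacks with equal sums on the two sides is produced by a change of $x$ of comparable size. Moreover $\phi$ is Lipschitz near each point of $(0,1)^{E(K)}$. Perturbing an interior maximizer proves (ii).

It remains to prove (i) for $\rho(K)>1$. If it fails, there is a sequence $x^l$ with $(\phi(x^l)-\phi_K^*)/\eps_l\to\infty$. Then $\eps_l\to0$, and a subsequence converges to a maximizer, which is interior. Along it, $x^l$ is within $O(\eps_l)$ of a point of the face $\eps=0$. So $\phi(x^l)\leq\phi_K^*+O(\eps_l)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:perfect}
Theorem \ref{th:rate} holds for bipartite graphs with a perfect matching.
\end{proposition}

\begin{proof}
Here $G=G_0$. Put $S^*=\sum_K\phi_K^*$. For $x\in FM(G)$, let $\delta=|U|-|x|$. We associate with $x$ a flow in a network whose nodes are the blocks, a source and a sink:
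\begin{itemize}
\item each $w\in W$ gives an arc from the source to its block, carrying $p_w$;
\item each edge $uw$ between distinct blocks gives an arc from the block of $u$ to that of $w$, carrying $x_{uw}$;
\item each $u\in U$ gives an arc from its block to the sink, carrying $p_u$.
\end{itemize}
The inflow and outflow at $K$ both equal the slack $\eps_K$ of the restriction of $x$ to $K$. The network is acyclic and the flow has value $\delta$. So the flow is a sum of source-to-sink paths of total mass $\delta$, and all arc flows and all $\eps_K$ lie in $[0,\delta]$.

An arc carrying $t$ contributes $t\ln(1/t)+O(t)$ to $S(x)$. For $t\in[0,\delta]$ we have $t\ln(1/t)=t\ln(1/\delta)+O(\delta)$. By Lemma \ref{lem:block}(i),
\[
S(x)-S^*\leq\Big(\sum_{\text{arcs}}\text{flow}-\sum_K(1-\omega(K))\eps_K\Big)\ln\frac1\delta+C\delta.
\]
A path through $K_1,\dots,K_j$ has $j+1$ arcs. Per unit of mass, it contributes $1+\sum_i\omega(K_i)\leq1+L$ to the bracket. Therefore
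\begin{equation}\label{eq:entropy}
S(x)-S^*\leq(1+L)\,\delta\ln\frac1\delta+C\delta
\end{equation}
for $\delta\leq1$. After enlarging $C$, this holds on all of $FM(G)$.

Conversely, send a small mass $\delta$ along a single path through a heaviest chain. Use Lemma \ref{lem:block}(ii) in the blocks of the chain, and a maximizer of $\phi$ on the face $\eps=0$ in the other blocks. The resulting $x$ satisfies the reverse of (\ref{eq:entropy}), with $-C$ in place of $C$.

Let $\gamma=1/(1+L)$ and $\Psi(z)=\max_x\big(S(x)-S^*-\delta\ln z\big)$. Optimizing the two bounds over $\delta$ gives $\Psi(z)\asymp z^{-\gamma}$. By (\ref{eq:var}), the maximum is attained at $x(z)$. Using $x(z)$ as a test point at activity $z'$, we get
\[
\Psi(z')\geq\Psi(z)-\Delta_G(z)\ln(z'/z).
\]
The choice $z'=z/e$ gives $\Delta_G(z)\leq\Psi(z/e)=O(z^{-\gamma})$. The choice $z'=\kappa z$, with $\kappa$ a large constant, gives $\Delta_G(z)\ln\kappa\geq\Psi(z)-\Psi(\kappa z)\geq cz^{-\gamma}$.
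\end{proof}

\subsection{Proofs of the results of Sections \ref{sec:rate} and \ref{sec:tree}}

Passing to $G\times K_2$ doubles $N_G$, and hence also $\Delta_G$ by (\ref{eq:stieltjes}). We may therefore assume that $G$ is bipartite. Take a free generator $s_e$ for each edge. Let $A_G$ be the pencil with rows $W$, columns $U$, and entry $\sqrt{a_e}\,s_e$ at the position of $e$. It acts on a disjoint union of copies of the universal cover. By (F3) and the symmetry of the $\mu_v$, we have $N_G=N_{A_G}$.

The Dulmage--Mendelsohn decomposition \cite[Sections 3.2 and 4.3]{lp} puts $A_G$ in block upper triangular form with diagonal blocks $A^-$, $A_{G_0}$ and $A^+$. In $A^+$, every nonempty set of columns has more neighbors than elements. The same is true of the rows of $A^-$. For a subspace $X$, the space $\d X$ is spanned by the rows adjacent to the support of $X$, and this support has at least $\dim X$ elements. Hence $A^+$ and the adjoint of $A^-$ are expanding. Proposition \ref{prop:gap}, (\ref{eq:tri}) and (F2) give
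\begin{equation}\label{eq:core}
A_G\approx A_{G_0}.
\end{equation}

Suppose first that $L=0$. Each block $K$ then has a perfect matching $M$ with $\rho_M<1$. Up to an invertible diagonal factor, $A_K$ equals $I+\widetilde T$, where
\[
\widetilde T_{ji}=\sqrt{T_{ij}}\;s_{u_iw_j}s_{u_iw_i}^{-1}.
\]
Distinct walks of length $k$ in the graph of $T$ give distinct reduced words of length $2k$. So the squared coefficients of $(\widetilde T^k)_{ji}$ sum to $(T^k)_{ij}$. By (\ref{eq:haa}), $\|\widetilde T^k\|$ decays exponentially, and $A_K$ is invertible. The block triangular matrix $A_{G_0}$ is then invertible too. By (\ref{eq:core}), $N_G$ vanishes near zero. It does not vanish identically, because $G$ has an edge. So (\ref{eq:stieltjes}) gives $\Delta_G(z)\asymp1/z$.

Suppose now that $L>0$, so that $\gamma=1/(1+L)<1$. We claim that for any weighted graph $G'$,
\begin{equation}\label{eq:taub}
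\Delta_{G'}(z)\asymp z^{-\gamma}\quad\Longleftrightarrow\quad N_{G'}(\lambda)\asymp\lambda^{2\gamma}.
\end{equation}
Indeed, for every $\kappa\geq1$, (\ref{eq:stieltjes}) gives
\[
\frac12N_{G'}(\lambda)\leq\Delta_{G'}(\lambda^{-2})\leq N_{G'}(\kappa\lambda)+\lambda^2\int_{(\kappa\lambda,\infty)}t^{-2}\,dN_{G'}(t).
\]
Either side of (\ref{eq:taub}) implies $N_{G'}(t)\leq Ct^{2\gamma}$ for all $t>0$. Integration by parts then bounds the last term by $C'\kappa^{2\gamma-2}\lambda^{2\gamma}$. Taking $\kappa=1$ proves the implication from right to left. Taking $\kappa$ large proves the other one.

Proposition \ref{prop:perfect} and (\ref{eq:taub}) give $N_{G_0}(\lambda)\asymp\lambda^{2\gamma}$. By (\ref{eq:core}), the same holds for $N_G$, which completes the proof of Theorem \ref{th:tree}. Applying (\ref{eq:taub}) to $G$ completes the proof of Theorem \ref{th:rate}.\qed

\end{document}
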